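# A Sharp Kurtosis Condition for the Wilks Phenomenon in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) statistic for one component of an additive model, fitted by local polynomial backfitting, is known to have a rescaled $\chi^2$ null limit when the errors are independent and identically distributed (iid) with four moments. We determine which errors permit this Wilks phenomenon. The covariates are iid with regular densities, the bandwidths make the smoothing bias and the centering error negligible, and the errors form an arbitrary random vector independent of the covariates. The phenomenon then holds if the sample kurtosis of the errors is $o_p(nh)$, where $h$ is the bandwidth of the tested component. This condition is also necessary whenever the tested covariate is not uniformly distributed. For iid errors and $h\sim cn^{-\gamma}$ with $0<\gamma<2/3$, it reads $P(|\varepsilon|>x)=o(x^{-4/(2-\gamma)})$. At the boundary, a nonuniform design adds a stable variable to the normal limit. We also construct a GLR test from pseudo-responses. For twice differentiable components and $nh^2\to\infty$, it has the Wilks property under every nondegenerate stationary ergodic error sequence, without moment, symmetry or density assumptions. With suitable bandwidths it attains the separation rate that is minimax for normal errors.

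*KEY WORDS:* Additive models, backfitting, dependent errors, generalized likelihood ratio, heavy tails, Wilks phenomenon.

# 1 INTRODUCTION

The additive model relates a response to $D$ covariates through

$$Y_i=\alpha+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $Em_d(X_d)=0$. Its components can be estimated at univariate rates (Stone 1985; Hastie and Tibshirani 1990). They are commonly fitted by backfitting (Buja, Hastie and Tibshirani 1989; Opsomer and Ruppert 1997) or by smooth backfitting (Mammen, Linton and Nielsen 1999).

To decide whether a covariate belongs in (1.1), Fan and Jiang (2005) combined local polynomial backfitting with the GLR test of Fan, Zhang and Zhang (2001). Their Theorem 3.1 gives a rescaled $\chi^2$ null limit that is free of nuisance parameters, which is called the Wilks phenomenon. It assumes iid errors with a finite fourth moment and a contraction condition on the smoothers. Chatla (2022) obtained the corresponding theorem for a smoother with smaller bias, under the same assumption on the errors. Mammen and Sperlich (2022) developed tests based on smooth backfitting. In the opposite direction, Zhou (2014) showed that serial dependence and nonstationarity can destroy the phenomenon when the smoothing variable is time. For which errors, then, is the limit valid? When it is invalid, can the test be repaired without slowing its rate?

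We study both questions for iid covariates and errors independent of them, under the design and bandwidth conditions of Appendix I. Our main result, Theorem 3.2, replaces mutual independence, identical distribution and moments of the errors by one requirement: their sample kurtosis is $o_p(nh_D)$. The requirement is necessary whenever $X_D$ is not uniform. For iid errors and a local linear fit at the optimal testing bandwidth, it amounts to $P(|\varepsilon|>x)=o(x^{-9/4})$. The contraction condition is replaced by identifiability of the model, and the tested component need not be undersmoothed. Under somewhat stronger smoothness and bandwidth conditions, we then give a modified test that has the Wilks property and the usual separation rate for all nondegenerate stationary ergodic errors.

Several earlier ideas enter the argument. Box and Watson (1962) found, by permutation moments, that the $F$-test is disturbed by the combination of error kurtosis and unequal leverages. Calhoun (2011) studied this effect with many regressors under moment conditions. Xia et al. (2026) analyze the linear-model $F$-test through the self-normalized error vector, without moments. Dong, Heiny and Yao (2026) show how the diagonal can govern a self-normalized quadratic form when the tail index is below two. Efromovich (1999) observed that a random design protects curve estimation against long memory. Our contribution is the exact boundary for the backfitting GLR statistic, its limit on that boundary, and a test that remains valid beyond it.

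Section 2 establishes existence of the backfitting estimators. Section 3 treats the null distribution, and Section 4 the modified test. Section 5 discusses related tests and limitations. Conditions and proofs are in the two appendices.

# 2 BACKFITTING ESTIMATORS

Let $\mathbf S_d$ be the smoother matrix of local polynomial regression on $X_d$, with degree $p_d$, kernel $K$ and bandwidth $h_d$. Put $\mathbf J=\mathbf 1\mathbf 1^T/n$ and $\mathbf S_d^*=(\mathbf I-\mathbf J)\mathbf S_d$. The intercept is estimated by $\bar Y$, and the components by the solution of

$$\hat{\mathbf m}_d+\mathbf S_d^*\sum_{d'\ne d}\hat{\mathbf m}_{d'}=\mathbf S_d^*\mathbf Y,\qquad d=1,\dots,D.\tag{2.1}$$

Write $\mathbf M$ for the $nD\times nD$ matrix of this system. Fan and Jiang (2005, condition (2.5)) secure its invertibility by restricting the design points. The next theorem shows that absence of exact concurvity is enough. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

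**Theorem 2.1** *Under assumptions (1)–(4) of Condition (A), there is a constant $C$ such that, with probability tending to one, $\mathbf M$ is invertible and $\|\mathbf M^{-1}\|\le C$. The same holds for every subset of the covariates.*

Our results concern the solution of (2.1), whichever algorithm computes it.

# 3 GENERALIZED LIKELIHOOD RATIO TESTS

## 3.1 The GLR Test

Consider

$$H_0:m_D=0\quad\text{against}\quad H_1:m_D\ne0.\tag{3.1}$$

Let $\mathrm{RSS}_0$ and $\mathrm{RSS}_1$ be the residual sums of squares of the backfits without and with $X_D$, using the same bandwidths. The statistic of Fan and Jiang is

$$\lambda_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}.\tag{3.2}$$

Write $h=h_D$ and $p=p_D$. Let $f$ be the density of $X_D$ and $|\Omega|$ the length of its support $\Omega$. With $z(v)=(1,v,\dots,v^p)^T$ and $\Lambda=\int Kzz^T$, the equivalent kernel is $K^*(v)=z(0)^T\Lambda^{-1}z(v)K(v)$. Put $G=2K^*-K^**K^*$ and

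$$\mu_n=\frac{|\Omega|G(0)}{2h},\qquad \sigma_n^2=\frac{|\Omega|\int G^2}{2h},\qquad r_K=\frac{2\mu_n}{\sigma_n^2},\qquad T_n=\frac{\lambda_n-\mu_n}{\sigma_n}.$$

These are the constants of Fan and Jiang. Since $K$ is maximal at zero, $\int K^{*2}\le K(0)z(0)^T\Lambda^{-1}z(0)=K^*(0)$, so $G(0)>0$. As in Fan, Zhang and Zhang (2001), the statement $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$ means that $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$.

## 3.2 Asymptotic Null Distribution

The error vector $\boldsymbol\varepsilon$ may have any joint law, and that law may change with $n$. Define

$$s_n^2=\frac1n\sum_i(\varepsilon_i-\bar\varepsilon)^2,\qquad u_i=\frac{\varepsilon_i-\bar\varepsilon}{\sqrt n\,s_n},\qquad \kappa_n=n\sum_iu_i^4,\qquad \nu_n=\frac{\kappa_n}{nh}.$$

Thus $\kappa_n$ is the sample kurtosis. Let $b_n=\sum_{d<D}h_d^{p_d+1}$ and

$$\xi(x)=\frac1{|\Omega|f(x)}-1,\qquad \Delta_n=\frac{\mu_n}{\sigma_n}\sum_iu_i^2\,\xi(X_{Di}).$$

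Given $\boldsymbol\varepsilon$, the variable $\Delta_n$ has mean zero and variance $c_f\nu_n$. The constant $c_f=h\mu_n^2\sigma_n^{-2}E\xi^2(X_D)$ is positive exactly when $f$ is not constant.

**Theorem 3.1** *Suppose that Condition (A) and $H_0$ hold and that $b_n/s_n\xrightarrow P0$. Then*

$$\lambda_n=\mu_n+\sigma_n\{Q_n+\Delta_n+o_p(1+\sqrt{\nu_n})\}+O_p(d_n),\qquad d_n=1+\sum_{d=1}^D\frac1{nh_dh}+\frac{nb_n^2}{s_n^2},\tag{3.3}$$

*where $Q_n=O_p(1)$ is the degenerate $U$-statistic in (A.10). If $\nu_n=O_p(1)$, then for every $t$*

$$E\{e^{it(Q_n+\Delta_n)}\mid\boldsymbol\varepsilon\}=e^{-t^2/2}E\{e^{it\Delta_n}\mid\boldsymbol\varepsilon\}+o_p(1).\tag{3.4}$$

Condition (B) in Appendix I says that $d_n=o_p(\sigma_n)$. Under it, we can characterize the errors for which the Wilks phenomenon holds. Let $\mathcal X$ denote the design and $\Phi$ the standard normal distribution function.

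**Theorem 3.2** *Suppose that Conditions (A) and (B) and $H_0$ hold.*

*(a) If*

$$\kappa_n=o_p(nh),\tag{3.5}$$

*then $P(T_n\le t\mid\boldsymbol\varepsilon)\xrightarrow P\Phi(t)$ for every $t$, and hence $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$. If the errors are also exchangeable, then $P(T_n\le t\mid\mathcal X)\xrightarrow P\Phi(t)$.*

*(b) If $f$ is not constant, then $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$ implies (3.5).*

*(c) If $f$ is not constant and $\kappa_n/(nh)\xrightarrow P\infty$, then $\liminf_nP(T_n>t)\ge c_0$ for every $t$, where $c_0>0$ depends only on $f$.*

In case (c), lowering the nominal level cannot bring the limiting rejection probability below $c_0$.

**Remark 3.1** Suppose that $1/s_n=O_p(1)$ and that the third absolute moments of the errors are uniformly bounded. Then $\sum\varepsilon_i^4\le(\sum|\varepsilon_i|^3)^{4/3}$ gives $\kappa_n=O_p(n^{1/3})$, which is $o_p(nh)$ under Condition (B). So three moments suffice under arbitrary serial dependence. Errors that follow a centered random walk with finite positive step variance also satisfy (3.5), because $\kappa_n=O_p(1)$ by Donsker's theorem.

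**Remark 3.2** Condition (B) differs from the bandwidth conditions stated by Fan and Jiang in three ways.

1. It places no undersmoothing requirement on the tested component.
2. For the other components it requires $nh^{1/2}b_n^2/s_n^2\to0$, whereas they require $nhb_n^2\to0$. Their condition makes the bias bound small relative to $\mu_n$. Convergence of $T_n$ calls for a bound that is small relative to $\sigma_n$.
3. It controls the terms $(nh_dh)^{-1}$, which their expansion absorbs into an $o_p(h^{-1})$ remainder. The resulting restriction is weaker than $n\min_dh_d^2\to\infty$.

Some restriction of the third kind is unavoidable. When $d_n=o_p(h^{-1})$, the statistic (3.2) and its customary substitute $(n/2)(\mathrm{RSS}_0-\mathrm{RSS}_1)/\mathrm{RSS}_1$ differ by $\{1+o_p(1)\}\mu_n^2/n$. They can therefore share the centering $\mu_n$ only if $nh^{3/2}\to\infty$.

## 3.3 Independent Errors

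For iid errors, (3.5) becomes a tail condition.

**Theorem 3.3** *Suppose that Conditions (A) and (B) and $H_0$ hold, that the errors are iid with a fixed nondegenerate law, and that $f$ is not constant. Let $h\sim c_*n^{-\gamma}$ with $c_*>0$ and $0<\gamma<2/3$, and put $r=4/(2-\gamma)$.*

*(a) $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$ if and only if $x^rP(|\varepsilon_1|>x)\to0$ as $x\to\infty$.*

*(b) If $x^rP(|\varepsilon_1|>x)$ has a finite positive limit, then $T_n\xrightarrow{\mathcal L}Z+W$. Here $Z$ is standard normal, and $W$ is an independent, nondegenerate, mean-zero stable variable with index $r/2$ and skewness parameter $(E\xi_+^{r/2}-E\xi_-^{r/2})/E|\xi|^{r/2}$, where $\xi=\xi(X_D)$.*

The optimal testing bandwidth has $\gamma=2/(4p+5)$, so $r=(4p+5)/(2p+2)$. For a local linear fit with Student errors, the phenomenon then holds exactly when the degrees of freedom exceed $9/4$. Since $r\uparrow3$ as $\gamma\uparrow2/3$, no moment of order below three serves all the bandwidths allowed in Remark 3.1.

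# 4 GLR TESTS WITHOUT MOMENT CONDITIONS

## 4.1 Pseudo-Responses

Theorem 3.2 suggests bounding the errors before forming the statistic. We do this with Huber's pseudo-observations (see Cox 1983). Let $\ell(t)=\sqrt{1+t^2}$ and $\psi=\ell'$. Suppose that $n+N$ observations are available, where $N/n^{5/6}\to\infty$ and $N/n\to0$.

1. Divide the support of each covariate into $k=\lceil N^{1/5}\rceil$ equal intervals. Let $\mathcal V$ be the space of additive functions whose components are linear on each interval. Minimize $\sum\ell\{Y_i-g(\mathbf X_i)\}$ over $g\in\mathcal V$, using the last $N$ observations.
2. Normalize the $D$th fitted component to integrate to zero over $\Omega$, and subtract it from the fit. Call the result $\tilde m$.
3. For $i\le n$, put
$$\tilde Y_i=\tilde m(\mathbf X_i)+\hat a^{-1}\psi\{Y_i-\tilde m(\mathbf X_i)\},\qquad \hat a=\frac1n\sum_{i\le n}\psi'\{Y_i-\tilde m(\mathbf X_i)\}.$$
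4. Let $\tilde\lambda_n$ be the statistic (3.2) computed from $(\mathbf X_i,\tilde Y_i)$, $i\le n$.

The pilot fit uses a vanishing fraction of the data. The resulting test uses the same critical values as before.

**Theorem 4.1** *Under Conditions (A) and (C) and $H_0$, $r_K\tilde\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$.*

Condition (C) asks of the errors only that they be stationary, ergodic and nondegenerate.

## 4.2 Power of the Test

Let $\mathcal G(L)$ be the class of functions $g$ on $\Omega$ with $Eg(X_D)=0$ and $|g^{(j)}|\le L$ for $0\le j\le p+1$. Write $\|g\|_2^2=Eg^2(X_D)$ and $\rho_n=h^{p+1}+n^{-1/2}h^{-1/4}$.

**Theorem 4.2** *Under Conditions (A) and (C), for all fixed $t$ and $L$ and every $M_n\to\infty$,*

$$P(\tilde\lambda_n>\mu_n+t\sigma_n)\to1$$

*uniformly over $m_D\in\mathcal G(L)$ with $\|m_D\|_2\ge M_n\rho_n$.*

**Remark 4.1** The bandwidths $h\asymp n^{-2/(4p+5)}$ and $h_d=n^{-1/4}$ for $d<D$ satisfy Condition (C) and give $\rho_n\asymp n^{-2(p+1)/(4p+5)}$. Theorem 3.5 of Fan and Jiang gives this rate for iid errors with four moments. It is minimax for normal errors (Ingster 1993). We claim no lower bound for other error laws.

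# 5 DISCUSSION

## 5.1 Other Tests

Feng et al. (2016) made the GLR approach resistant to outliers through a Wilcoxon-type criterion and local rank smoothers. The test of Section 4 keeps ordinary backfitting, and it allows dependent or discrete errors. There is no conflict with the negative results of Zhou (2014). In our setting the covariates assign the errors to smoothing windows at random, so the time order of the errors is irrelevant.

## 5.2 Extension

When $X_D$ is uniform, $\Delta_n$ vanishes. Condition (3.5) remains sufficient, but we have not determined the exact condition for that case. Our proofs also require a fixed $D$ and independence between errors and covariates. Errors whose scale depends on the covariates are not covered.

# APPENDIX I: CONDITIONS

**Condition (A).**

1. $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$ and is maximal at zero.
2. $D$ is fixed and the vectors $\mathbf X_i$ are iid. Each $X_d$ is supported on a compact interval $\Omega_d$, on which its density is Lipschitz and bounded away from zero.
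3. For $d\ne d'$, the pair $(X_d,X_{d'})$ has a Lipschitz density on $\Omega_d\times\Omega_{d'}$. There is no exact concurvity: if centered square-integrable functions satisfy $\sum_dg_d(X_d)=0$ almost surely, then each $g_d(X_d)=0$ almost surely.
4. The bandwidths are nonrandom, with $h_d\to0$ and $nh_d/\log n\to\infty$.
5. Each $m_d$ has a bounded derivative of order $p_d+1$.
6. The error vector is independent of the covariates, and $P(s_n>0)\to1$.

**Condition (B).** $nh_dh^{1/2}\to\infty$ for $d=1,\dots,D$, and $nh^{1/2}b_n^2/s_n^2\xrightarrow P0$.

**Condition (C).** The errors come from a fixed strictly stationary ergodic sequence with a nondegenerate marginal law. For every $d$, $p_d\ge1$ and $nh_dh^{1/2}\to\infty$. Also $nh^2\to\infty$ and $nh^{1/2}b_n^2\to0$.

# APPENDIX II: PROOFS

The letters $c$ and $C$ denote positive constants that may change between occurrences. Bounds on design-dependent quantities are asserted on an event whose probability tends to one. For a function $g$ of the covariates, $\mathbf g$ is its vector of sample values and $\|g\|_2$ its $L_2(P)$ norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and

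$$\|\mathbf E\|_\diamond=\|\mathbf E\|_F+\sum_i|E_{ii}|.$$

Assumptions (1)–(4) of Condition (A) are in force throughout.

**Lemma 1** *We have $(\mathbf S_d)_{ij}=(nh_d)^{-1}\hat K_d(X_{di},X_{dj})$, where $\hat K_d(x,y)$ is bounded by $C$, has Lipschitz constant $C/h_d$, and vanishes for $|x-y|>h_d$. Every interval of length $h_d$ contains at most $Cnh_d$ of the $X_{di}$. Moreover, $\|\mathbf S_d\|\le C$, and for functions $g$ of $X_d$,*

$$\|(\mathbf I-\mathbf S_d)\mathbf g\|\le C\sqrt n\,h_d^{j+1}\,\mathrm{Lip}(g^{(j)}),\qquad 0\le j\le p_d.$$

**Proof.** Drop the index $d$. Let $k_1,k_2$ be bounded Lipschitz functions, with $k_1$ of bounded support. Bernstein's inequality on a grid of mesh $n^{-3}$ shows that

$$\frac1{nh}\sum_jk_1\Big(\frac{X_j-x}h\Big)k_2\Big(\frac{X_j-y}h\Big)\tag{A.1}$$

differs from its mean by $O_p\{(\log n/nh)^{1/2}\}$, uniformly in $x,y\in\Omega$. This gives the count of design points.

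It also applies to $\hat\Lambda(x)=(nh)^{-1}\sum_j(Kzz^T)\{(X_j-x)/h\}$. The mean of this matrix dominates $c\int_0^1Kzz^T$ or $c\int_{-1}^0Kzz^T$, and both are positive definite. So $\hat\Lambda^{-1}$ is bounded, and by the count it has Lipschitz constant $C/h$. The assertions about $\hat K$ follow from

$$\hat K(x,y)=z(0)^T\hat\Lambda(x)^{-1}(zK)\{(y-x)/h\}.$$

The absolute row and column sums of $\mathbf S$ are bounded, and hence so is $\|\mathbf S\|$. The last assertion follows from Taylor's formula, since $\mathbf S$ reproduces polynomials of degree $p$. ∎

**Proof of Theorem 2.1.** We combine the compact-operator argument of Breiman and Friedman (1985) with a comparison of empirical and population inner products, as in Wahl (2014).

On the direct sum of the spaces of centered square-integrable functions of $X_d$, consider the map

$$(g_d)_d\mapsto\Big(\sum_{d'}E\{g_{d'}(X_{d'})\mid X_d\}\Big)_d.$$

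It is the identity plus a self-adjoint Hilbert–Schmidt operator, and its quadratic form is $\|\sum_dg_d\|_2^2$. It is injective by assumption (3). The Fredholm alternative therefore gives

$$\Big\|\sum_dg_d\Big\|_2^2\ge c\sum_d\|g_d\|_2^2\qquad\text{for centered }g_d.\tag{A.2}$$

Put $\eta=\{\log n/(n\min_dh_d)\}^{1/2}$, so that $\eta\to0$. Let $\mathcal H_d$ be the step functions on equal cells of $\Omega_d$ whose length lies between $\eta h_d/2$ and $\eta h_d$. Let $\mathbf P_d$ be the orthogonal projection onto their sample vectors.

Stack the $L_2(P)$-normalized cell indicators of all covariates in a vector $\phi$. Then $\|\phi\|^2\le B=C/(\eta\min_dh_d)$ and $\|E\phi\phi^T\|\le D$. Under these bounds, the matrix Bernstein inequality (Tropp 2012, Theorem 1.4) gives, for $0<t\le1$,

$$P\Big(\Big\|n^{-1}\sum_i\phi_i\phi_i^T-E\phi\phi^T\Big\|>t\Big)\le2\dim(\phi)\,e^{-cnt^2/B}.$$

Since $B\log n/n\to0$, we have uniformly over $g\in\mathcal H_d$ and $g'\in\mathcal H_{d'}$

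$$|n^{-1}\mathbf g^T\mathbf g'-Egg'|\le o_p(1)\|g\|_2\|g'\|_2.\tag{A.3}$$

Constants belong to every $\mathcal H_d$. So (A.2) also holds, with a smaller $c$, for the sample vectors of step functions with sample mean zero.

By Lemma 1, the entries of $(\mathbf I-\mathbf P_d)\mathbf S_d$ and $\mathbf S_d(\mathbf I-\mathbf P_d)$ are at most $C\eta/(nh_d)$ in absolute value. They vanish unless $|X_{di}-X_{dj}|\le2h_d$. Thus

$$\|(\mathbf I-\mathbf P_d)\mathbf S_d\|+\|\mathbf S_d(\mathbf I-\mathbf P_d)\|\le C\eta.\tag{A.4}$$

Take $g\in\mathcal H_{d'}$ with $d'\ne d$, and let $k(x)=E\{g(X_{d'})\mid X_d=x\}$. This function has Lipschitz constant at most $C\|g\|_2$. Let $\bar k$ be its population projection onto $\mathcal H_d$. Since $g-\bar k$ is orthogonal to $\mathcal H_d$, (A.3) gives $\|\mathbf P_d\mathbf g-\bar{\mathbf k}\|\le o_p(1)\|\mathbf g\|$. Both $\|\bar{\mathbf k}-\mathbf k\|$ and $\|(\mathbf I-\mathbf S_d)\mathbf k\|$ are at most $Ch_d\|\mathbf g\|$. Hence $\|(\mathbf S_d-\mathbf I)\mathbf P_d\mathbf P_{d'}\|=o_p(1)$. Together with (A.4), this yields

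$$\|(\mathbf S_d-\mathbf P_d)\mathbf P_{d'}\|=o_p(1).\tag{A.5}$$

Now let $\mathbf M\mathbf v=\mathbf y$, and put $\mathbf w_d=(\mathbf P_d-\mathbf J)\mathbf v_d$. Since $(\mathbf I-\mathbf P_d+\mathbf J)\mathbf S_d^*=(\mathbf I-\mathbf P_d)\mathbf S_d$, (A.4) gives $\|\mathbf v-\mathbf w\|\le\|\mathbf y\|+o_p(1)\|\mathbf v\|$. By (A.5), the $d$th equation then implies

$$\Big\|(\mathbf P_d-\mathbf J)\sum_{d'}\mathbf w_{d'}\Big\|\le C\|\mathbf y\|+o_p(1)\|\mathbf v\|.$$

Take the inner product of the vector on the left with $\mathbf w_d$, and sum over $d$. This gives

$$c\|\mathbf w\|^2\le\Big\|\sum_d\mathbf w_d\Big\|^2\le\|\mathbf w\|\{C\|\mathbf y\|+o_p(1)\|\mathbf v\|\}.$$

The $o_p(1)$ terms do not depend on $\mathbf v$. Therefore $\|\mathbf v\|\le C\|\mathbf M\mathbf v\|$ for all $\mathbf v$. The assumptions pass to subsets of the covariates. ∎

Let $\mathbf R_0$ and $\mathbf R_1$ be the residual matrices, so that $\mathrm{RSS}_j=\|\mathbf R_j\mathbf Y\|^2$. Write $\mathbf S=\mathbf S_D$ and

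$$\mathbf A=\mathbf R_0^T\mathbf R_0-\mathbf R_1^T\mathbf R_1,\qquad \mathbf A_D=\mathbf S+\mathbf S^T-\mathbf S^T\mathbf S,\qquad \zeta_n=1+\sum_{d=1}^D\frac1{nh_dh}.$$

**Lemma 2** *(a) We have $\mathbf R_j\mathbf 1=0$ and $\|\mathbf R_j\|\le C$. If covariate $d$ is in model $j$, then $\|\mathbf R_j\mathbf y\|\le C\|(\mathbf I-\mathbf S_d)\mathbf y\|$ for all $\mathbf y$. Also*

$$\|(\mathbf I-\mathbf J)\mathbf y\|\le C\|\mathbf R_0\mathbf y\|+C\|(\mathbf I-\mathbf S)\mathbf y\|.$$

*(b) $\|\mathbf A\|_*\le C/h$ and $\|\mathbf R_1^T\mathbf R_1-\mathbf I\|_*\le C\sum_dh_d^{-1}$.*

*(c) $\|\mathbf A-\mathbf A_D\|_\diamond=O_p(\zeta_n)$.*

**Proof.** The first two assertions follow from $\mathbf S_d^*\mathbf 1=0$ and Theorem 2.1. Put $\mathbf V=\mathbf I-\mathbf R_0$ and write $\hat{\mathbf m}_D=\mathbf W\mathbf Y$. The Schur complement of the null-model block of $\mathbf M$ is $\mathbf I-\mathbf S^*\mathbf V$. Its inverse $\boldsymbol\Gamma$ is a block of $\mathbf M^{-1}$ and so is bounded. Eliminating the first $D-1$ equations of (2.1) gives

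$$\mathbf W=\boldsymbol\Gamma\mathbf S^*\mathbf R_0,\qquad \mathbf I-\mathbf W=\boldsymbol\Gamma(\mathbf I-\mathbf S^*),\qquad \mathbf R_1=\mathbf R_0(\mathbf I-\mathbf W).\tag{A.6}$$

Multiplying on the right by $\mathbf I-\mathbf J$, we get

$$\mathbf I-\mathbf J-\mathbf W=\boldsymbol\Gamma(\mathbf I-\mathbf J)(\mathbf I-\mathbf S),\qquad \mathbf R_1=\mathbf R_0\boldsymbol\Gamma(\mathbf I-\mathbf J)(\mathbf I-\mathbf S).$$

Any covariate of either model can play the role of $X_D$ here. This proves (a).

For (b) and (c) we factor the smoothers. Partition $\Omega_d$ into $O(1/h_d)$ equal intervals $I_{dk}$ of length at most $h_d$, and let $I_{dk}^+$ be the closed $h_d$-neighborhood of $I_{dk}$. Define

$$(\mathbf B_d)_{ik}=(nh_d)^{-1/2}1\{X_{di}\in I_{dk}^+\},\qquad \mathbf B_0=[n^{-1/2}\mathbf 1,\mathbf B_1,\dots,\mathbf B_{D-1}].$$

By Lemma 1, these matrices have bounded operator norm. For $1\le d<D$, the matrix $\mathbf B_d^T\mathbf B_D$ has $O\{1/(h_dh)\}$ entries. Each is $(n\sqrt{h_dh})^{-1}$ times a binomial count of mean $O(nh_dh)$. Taking second moments gives

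$$\|\mathbf B_0^T\mathbf B_D\|_F^2=O_p(\zeta_n).\tag{A.7}$$

For $j\in\{0,D\}$, an *atom of type $j$* is a product $\mathbf U\mathbf F\tilde{\mathbf U}^T$ of complex matrices with $\|\mathbf F\|\le1$ and $|\mathbf U|,|\tilde{\mathbf U}|\le\mathbf B_j$ entrywise. A matrix is *of type $j$* if it lies in a constant multiple of the convex hull of these atoms, which is compact. Each type is preserved by sums and transposition. It is also preserved by products $\mathbf E\mathbf F\mathbf E'$, where $\mathbf E,\mathbf E'$ have that type and $\|\mathbf F\|\le C$.

The function $K_t(v)=v^tK(v)$ and its derivative are square integrable. So $K_t(v)=\int e^{\mathrm i\omega v}\check K_t(\omega)\,d\omega$ with $\check K_t$ integrable. The formula for $\hat K_d$ in Lemma 1 gives, with bounded coefficients $\theta_t$,

$$(\mathbf S_d)_{ij}=\sum_{t=0}^{p_d}\int\check K_t(\omega)\sum_k\frac{\theta_t(X_{di})e^{-\mathrm i\omega X_{di}/h_d}1\{X_{di}\in I_{dk}\}}{\sqrt{nh_d}}\cdot\frac{e^{\mathrm i\omega X_{dj}/h_d}1\{X_{dj}\in I_{dk}^+\}}{\sqrt{nh_d}}\,d\omega.$$

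Hence $\mathbf S$ is of type $D$, while $\mathbf J,\mathbf S_1,\dots,\mathbf S_{D-1}$ are of type $0$.

Substituting the solution of the null system into its own equations gives

$$\mathbf V=\mathbf J+\sum_{d<D}\mathbf S_d^*+\sum_{d,d'<D}\mathbf S_d^*\mathbf F_{dd'}\mathbf S_{d'}^*$$

with bounded $\mathbf F_{dd'}$. So $\mathbf V$ is of type $0$, and so is $\mathbf V'=\mathbf V\boldsymbol\Gamma=\mathbf V+\mathbf V\boldsymbol\Gamma\mathbf S^*\mathbf V$. Since $\boldsymbol\Gamma=\mathbf I+\mathbf S^*\mathbf V'$, (A.6) becomes

$$\mathbf R_1=(\mathbf I-\mathbf V)(\mathbf I+\mathbf S^*\mathbf V')(\mathbf I-\mathbf S^*),\qquad \mathbf S^*=\mathbf S-\mathbf J\mathbf S.$$

Call a product of typed matrices *mixed* if both types occur in it. Expanding the last display shows that $\mathbf R_1-(\mathbf I-\mathbf V-\mathbf S)$ is a sum of a bounded number of mixed products of bounded length. The same then holds for $\mathbf A-\mathbf A_D$. By the ranks of the atoms, a matrix of type $D$ has nuclear norm $O(1/h)$, and one of type $0$ has nuclear norm $O(\sum_dh_d^{-1})$. This proves (b).

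For (c), by convexity it suffices to bound a mixed product of atoms, $\mathbf E=\prod_l\mathbf U_l\mathbf F_l\tilde{\mathbf U}_l^T$. Where the type changes, the junction $\tilde{\mathbf U}_l^T\mathbf U_{l+1}$ is dominated entrywise by $\mathbf B_0^T\mathbf B_D$ or its transpose. All other factors have bounded operator norm. So $\|\mathbf E\|_F\le C\|\mathbf B_0^T\mathbf B_D\|_F$.

Next, $\sum_i|E_{ii}|=\mathrm{tr}(\boldsymbol\Sigma\mathbf E)$ for a diagonal matrix $\boldsymbol\Sigma$ with entries of modulus one. Read this trace cyclically. The type changes at two or more junctions, and inserting $\boldsymbol\Sigma$ in a junction preserves the entrywise domination. Bound two such junctions in Frobenius norm and the remaining factors in operator norm. This gives $\sum_i|E_{ii}|\le C\|\mathbf B_0^T\mathbf B_D\|_F^2$, and (A.7) proves (c). ∎

From now on, write $X_i$ for $X_{Di}$, and let $X,X'$ be independent copies of $X_D$. Define

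$$H(x,y)=\frac{G\{(x-y)/h\}}{h\sqrt{f(x)f(y)}},\qquad H_0(x,y)=H(x,y)-EH(x,X)-EH(X,y)+EH(X,X').$$

Direct integration gives

$$|H-H_0|\le C,\qquad |H_0(x,y)|\le C+Ch^{-1}1\{|x-y|\le2h\},\qquad EH_0^2(X,X')=2\sigma_n^2+O(1).\tag{A.8}$$

**Lemma 3** *(a) The matrix $\mathbf E$ with entries $(\mathbf A_D)_{ij}-n^{-1}H(X_i,X_j)$ satisfies $\|\mathbf E\|_F^2=o_p(1/h)$ and $\sum_iE_{ii}^2=o_p\{1/(nh^2)\}$.*

*(b) $\mathrm{tr}\,\mathbf A_D=2\mu_n+O_p\{1+1/(nh^2)\}$.*

**Proof.** (a) By Lemma 1, $nhE_{ij}$ is bounded and vanishes unless $|X_i-X_j|\le2h$. By (A.1), uniformly over $x$ at distance at least $h$ from the boundary,

$$\hat K_D(x,y)=K^*\{(y-x)/h\}/f(x)+o_p(1).$$

A second use of (A.1) gives

$$nh(\mathbf S^T\mathbf S)_{ij}=(K^**K^*)\{(X_i-X_j)/h\}/f(X_i)+o_p(1),$$

uniformly over $X_i$ at distance at least $2h$ from the boundary. So $nhE_{ij}=o_p(1)$ uniformly, outside $O(nh)$ rows. Each row has $O(nh)$ nonzero entries, and both bounds follow.

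(b) Let $\hat\Lambda_2$ be defined as $\hat\Lambda$, with $K^2$ in place of $K$. Put $\hat\Theta=(\hat\Lambda,\hat\Lambda_2)$ and $\Theta(x)=E\hat\Theta(x)$. Then

$$h\,\mathrm{tr}\,\mathbf A_D=\frac1n\sum_i\varphi\{\hat\Theta(X_i)\},\qquad \varphi(\Lambda_1,\Lambda_2)=z(0)^T\{2K(0)\Lambda_1^{-1}-\Lambda_1^{-1}\Lambda_2\Lambda_1^{-1}\}z(0).$$

Expand $\varphi$ about $\Theta(X_i)$. Its first two derivatives are bounded on the relevant range, and $E\|\hat\Theta(X_i)-\Theta(X_i)\|^2=O\{1/(nh)\}$. So the quadratic remainder is $O_p\{1/(nh)\}$.

The linear term has the form $n^{-2}\sum_{i,j}k(X_i,X_j)$, where

$$|k(x,y)|\le C+Ch^{-1}1\{|x-y|\le h\},\qquad Ek(x,X)=0.$$

Its diagonal part is $O\{1/(nh)\}$. The rest is a mean-zero $U$-statistic with bounded first-order projections, so its variance is $O\{1/n+1/(n^2h)\}$.

Finally, $\varphi\{\Theta(x)\}$ is bounded, and it equals $G(0)/f(x)+O(h)$ outside a set of length $O(h)$. Its sample average is therefore $|\Omega|G(0)+O_p(h+n^{-1/2})$. Since $1/(h\sqrt n)\le1+1/(nh^2)$, (b) follows. ∎

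**Lemma 4** *Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, with $n\ge4$.*

*(a) If an array $(c_{ij})$ has zero row sums and $|c_{ij}|\le\tau$, then $v_i=c_{i\pi(i)}$ satisfies $E_\pi\mathbf v\mathbf v^T\preceq2\tau^2\mathbf I$.*

*(b) Let $\mathbf u$ be a fixed unit vector with zero sum, permuted by $\pi$, and let $\kappa_n=n\sum u_i^4$. Then $E_\pi\mathbf u\mathbf u^T\preceq\mathbf I/(n-1)$. For every symmetric $\mathbf E$,*

$$E_\pi\Big(n\sum_{i\ne j}E_{ij}u_iu_j\Big)^2\le C\|\mathbf E\|_F^2,\qquad E_\pi\Big\{\sum_i(nu_i^2-1)E_{ii}\Big\}^2\le2\kappa_n\sum_iE_{ii}^2,$$

$$E_\pi|n\mathbf u^T\mathbf E\mathbf u|\le C\min(\|\mathbf E\|_*,\|\mathbf E\|_\diamond).$$

**Proof.** For any array $(a_{ij})$, the sum $\sum_ia_{i\pi(i)}$ has mean $n^{-1}\sum_{i,j}a_{ij}$ and variance at most $(n-1)^{-1}\sum_{i,j}a_{ij}^2$ (Hoeffding 1951). This gives (a), the bound on $E_\pi\mathbf u\mathbf u^T$, and the diagonal bound.

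Put $q=\sum u_i^4\le1$. The sums over distinct indices of $u_i^2u_j^2$, $u_i^2u_ju_k$ and $u_iu_ju_ku_l$ equal $1-q$, $2q-1$ and $3(1-2q)$. The corresponding permutation moments are thus $O(n^{-2})$, $O(n^{-3})$ and $O(n^{-4})$. In the expanded square $(\sum_{i\ne j}E_{ij}u_iu_j)^2$, their coefficients have total absolute value at most $C\|\mathbf E\|_F^2$, $Cn\|\mathbf E\|_F^2$ and $Cn^2\|\mathbf E\|_F^2$. This gives the off-diagonal bound.

The bound by $\|\mathbf E\|_\diamond$ now follows from $E_\pi nu_i^2=1$. The bound by $\|\mathbf E\|_*$ follows from the spectral decomposition of $\mathbf E$. ∎

**Lemma 5** *Let $w_{ij}$, $v_i\ge0$ and $c_i$ be nonrandom, with*

$$|w_{ij}|\le v_iv_j,\quad \sum v_i^2\le C,\quad \sum v_i^4\le Ch,\quad \sum c_i^2\le C,\quad \max|c_i|\to0.$$

*Then*

$$E\exp\Big[\mathrm i\Big\{\sigma_n^{-1}\sum_{i<j}w_{ij}H_0(X_i,X_j)+\sum_jc_j\xi(X_j)\Big\}\Big]=\exp\Big(-\sum_{i<j}w_{ij}^2-\tfrac12E\xi^2(X)\sum_jc_j^2\Big)+o(1).$$

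**Proof.** We use the martingale method of Hall (1984). A sum of martingale differences converges to $\mathcal N(0,v)$ if the sum of their fourth moments tends to zero and the sum of their conditional variances tends in probability to the constant $v$ (Hall and Heyde 1980, Corollary 3.1). Here the differences are $\eta_j+c_j\xi(X_j)$, where $\eta_j=\sigma_n^{-1}\sum_{i<j}w_{ij}H_0(X_i,X_j)$.

Given $X_j$, the terms of $\eta_j$ are independent and centered. By (A.8),

$$E\eta_j^4\le Ch^2v_j^4\Big(h^{-3}\sum_iv_i^4+h^{-2}\Big)\le Cv_j^4.$$

Since also $\sum c_j^4\to0$, the fourth-moment condition holds.

Put $H_1(x,y)=EH_0(x,X)H_0(y,X)$ and $H_2(x)=EH_0(x,X)\xi(X)$. The random part of the sum of conditional variances is

$$\sigma_n^{-2}\sum_{i,k}\Big(\sum_{j>i\vee k}w_{ij}w_{kj}\Big)H_1(X_i,X_k)+2\sigma_n^{-1}\sum_i\Big(\sum_{j>i}w_{ij}c_j\Big)H_2(X_i).$$

The inner sums are bounded by $Cv_iv_k$ and $Cv_i$. Moreover,

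$$EH_1(x,X)=EH_2(X)=0,\qquad |H_2|\le C,\qquad |H_1(x,y)|\le C+Ch^{-1}1\{|x-y|\le4h\}.$$

The terms with $i=k$ have total variance $O(\sum v_i^4)$. Those with $i\ne k$ have total variance $O(h^2\cdot h^{-1})$. The last sum has variance $O(h)$. So the sum of conditional variances differs by $o_p(1)$ from its mean, which by (A.8) is $2\sum_{i<j}w_{ij}^2+E\xi^2(X)\sum c_j^2+o(1)$. Apply the martingale theorem along subsequences on which this bounded mean converges. ∎

**Proof of Theorem 3.1.** Condition on the errors. The bounds below are uniform in $\mathbf u$. Since the $\mathbf X_i$ are iid and the statistics are invariant under relabeling of the observations, we may permute the errors by an independent uniform $\pi$. This leaves $s_n$, $\kappa_n$ and the joint law of $(\lambda_n,Q_n,\Delta_n)$ unchanged. Lemma 4 then applies conditionally on the design. The proof has four steps.

**(i) Bias.** Write $\mathbf Y=(\alpha+\bar\varepsilon)\mathbf 1+\mathbf m+\sqrt n\,s_n\mathbf u$, where $\mathbf m=\sum_{d<D}\mathbf m_d$. Put $\beta_n=nb_n^2/s_n^2$. Lemmas 1 and 2(a) give $\|\mathbf R_j\mathbf m\|\le C\sqrt n\,b_n$. By Lemma 4(b),

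$$s_n^{-2}\mathrm{RSS}_j=n\|\mathbf R_j\mathbf u\|^2+O_p(\sqrt{\beta_n}+\beta_n),\qquad j=0,1.\tag{A.9}$$

**(ii) The quadratic form.** Lemmas 2(c) and 4(b) give

$$n\mathbf u^T\mathbf A\mathbf u=\mathrm{tr}\,\mathbf A_D+\sum_i(nu_i^2-1)(\mathbf A_D)_{ii}+n\sum_{i\ne j}u_iu_j(\mathbf A_D)_{ij}+O_p(\zeta_n).$$

The trace is $2\mu_n+O_p(\zeta_n)$ by Lemma 3(b). Since $H(x,x)=2\mu_n\{1+\xi(x)\}$, Lemmas 3(a) and 4(b) show that the second term is

$$2\mu_n\sum_i(u_i^2-n^{-1})\xi(X_i)+o_p(\sqrt{\nu_n/h})=2\sigma_n\Delta_n+O_p\{1/(h\sqrt n)\}+o_p(\sigma_n\sqrt{\nu_n}).$$

By the same lemmas and $|H-H_0|\le C$, the third term is $2\sigma_nQ_n+o_p(\sigma_n)$, where

$$Q_n=\sigma_n^{-1}\sum_{i<j}u_iu_jH_0(X_i,X_j).\tag{A.10}$$

By (A.8), $E(Q_n^2\mid\boldsymbol\varepsilon)\le1+o(1)$. Altogether,

$$\tfrac n2\mathbf u^T\mathbf A\mathbf u=\mu_n+\sigma_n\{Q_n+\Delta_n+o_p(1+\sqrt{\nu_n})\}+O_p(\zeta_n).\tag{A.11}$$

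**(iii) The denominator and the logarithm.** Lemmas 2(b) and 4(b) give

$$n\mathbf u^T\mathbf A\mathbf u=O_p(1/h),\qquad \|\mathbf R_1\mathbf u\|^2=1+O_p(h\zeta_n).\tag{A.12}$$

Both $h\zeta_n$ and $\beta_n/n$ tend to zero. By (A.9) and $\log(1+x)=x\{1+O(x)\}$,

$$\lambda_n=\{\tfrac n2\mathbf u^T\mathbf A\mathbf u+O_p(1+\beta_n)\}\{1+O_p(h\zeta_n+\beta_n/n)\}=\tfrac n2\mathbf u^T\mathbf A\mathbf u+O_p(\zeta_n+\beta_n).$$

With (A.11), this is (3.3).

**(iv) Asymptotic independence.** It suffices to prove (3.4) along every deterministic sequence of vectors $\mathbf u$ with $\nu_n\le C$. Let $\mathcal B=\{i:u_i^2>h^{3/4}\}$. Then

$$\sum_{i\in\mathcal B}u_i^2\le h^{-3/4}\sum_iu_i^4\le Ch^{1/4}.$$

Let $Q_n'$ and $\Delta_n'$ be obtained by deleting all terms with an index in $\mathcal B$. The terms of $Q_n$ are uncorrelated, so $E(Q_n-Q_n')^2=O(h^{1/4})$. The coefficients in $\Delta_n'$ are $O(h^{1/4})$ and have a bounded sum of squares. Also $2\sum_{i<j;\,i,j\notin\mathcal B}u_i^2u_j^2\to1$. Two applications of Lemma 5 give

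$$Ee^{it(Q_n'+\Delta_n')}=e^{-t^2/2}Ee^{it\Delta_n'}+o(1).$$

Since $\Delta_n-\Delta_n'$ is independent of $(Q_n',\Delta_n')$, (3.4) follows. ∎

**Proof of Theorem 3.2.** Under Condition (B), Theorem 3.1 gives

$$T_n=Q_n+\Delta_n+o_p(1+\sqrt{\nu_n}).\tag{A.13}$$

(a) If $\nu_n\xrightarrow P0$, then $\Delta_n=o_p(1)$, and (3.4) gives the first assertion.

For the second we use the two-copy argument of Hoeffding (1952). Let $\boldsymbol\varepsilon'$ be an independent copy of the errors, and compute $\mathbf u'$ and $T_n'$ from it with the same design. Exchangeability and Lemma 4(b) give $\mathbf u^T\mathbf u'=o_p(1)$. Apply Lemma 5, given both error vectors, with

$$w_{ij}=tu_iu_j+t'u_i'u_j',\qquad v_i^2=|t|u_i^2+|t'|u_i'^2.$$

Here $2\sum_{i<j}w_{ij}^2=t^2+t'^2+2tt'(\mathbf u^T\mathbf u')^2+o_p(1)$. So $(T_n,T_n')$ converges to a pair of independent standard normal variables. The first two moments of $P(T_n\le t\mid\mathcal X)$ therefore tend to $\Phi(t)$ and $\Phi(t)^2$, which proves the assertion.

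(b), (c) Given $\boldsymbol\varepsilon$, the variable $W=\Delta_n/\sqrt{c_f\nu_n}$ has mean zero and variance one. Its fourth moment is at most $k=\max\{3,E\xi^4/(E\xi^2)^2\}$. Hölder's inequality gives $EW_+=E|W|/2\ge1/(2\sqrt k)$. The Paley–Zygmund inequality for $W_+$ then gives

$$P(\Delta_n>c\sqrt{\nu_n}\mid\boldsymbol\varepsilon)\ge c_0:=1/(16k).\tag{A.14}$$

By (A.13), for every fixed $t$ and every $M_n\to\infty$,

$$P(T_n>t)\ge c_0P(\nu_n>M_n)-o(1).$$

Choosing $M_n$ to grow slowly proves (c).

Now suppose that $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$. Letting $n\to\infty$ and then $t\to\infty$ in the last display shows that $P(\nu_n>M_n)\to0$ for every $M_n\to\infty$. So $\nu_n=O_p(1)$. By (3.4) and (A.13), $Ee^{it\Delta_n}\to1$ for all $t$, and hence $\Delta_n\xrightarrow P0$. By (A.14), for every $\delta>0$,

$$c_0P(\nu_n>\delta)\le P(\Delta_n>c\sqrt\delta)\to0.$$

This is (3.5). ∎

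**Proof of Theorem 3.3.** Note that $2<r<3$ and $h\asymp n^{4/r-2}$.

(a) Suppose that $x^rP(|\varepsilon_1|>x)\to0$. Then $s_n^2$ converges to a finite positive variance. Moreover,

$$nP(|\varepsilon_1|>n^{1/r})\to0,\qquad nE(\varepsilon_1^4;\,|\varepsilon_1|\le n^{1/r})=o(n^{4/r}).$$

So $\sum(\varepsilon_i-\bar\varepsilon)^4\le16\sum\varepsilon_i^4=o_p(n^{4/r})$, which gives (3.5).

Conversely, let $a(t)=\inf\{x\ge0:P(|\varepsilon_1|>x)\le t\}$ and $a_n=a(1/n)$. The tail condition is equivalent to $a_n=o(n^{1/r})$. Suppose that it fails. Then for infinitely many $n$ we have $a_n>0$ and

$$a_k\le Ca_n(k/n)^{1/r}\qquad\text{for all }k\le n.$$

To see this, take the record values of $a_nn^{-1/r}$ if this sequence is unbounded. Otherwise take a subsequence on which it stays away from zero.

Represent $|\varepsilon_i|=a(U_i)$ with independent uniform variables $U_i$. For these $n$, since $r>2$,

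$$E\{a(U_1)^2;\,U_1\ge1/n\}\le\sum_{k=2}^n\frac{a_k^2}{k(k-1)}\le Ca_n^2n^{-2/r}.$$

With probability at least $1/e$, exactly one $U_i$ is below $1/n$. By Markov's inequality, with probability at least $1/4$ there is thus an index $j$ such that

$$|\varepsilon_j|\ge a_n,\qquad \sum_{i\ne j}\varepsilon_i^2\le Ca_n^2n^{1-2/r}.$$

On this event $|\bar\varepsilon|=o(|\varepsilon_j|)$ and $u_j^2\ge cn^{2/r-1}$. Hence $\nu_n\ge u_j^4/h\ge c$, and (3.5) fails. Theorem 3.2 now gives (a).

(b) The same truncation gives $\nu_n=O_p(1)$. By (3.4) and (A.13), it remains to find the limit of $\Delta_n$. We may take $E\varepsilon_1=0$. Then, for a constant $c>0$,

$$\Delta_n=\{c+o_p(1)\}\,n^{-2/r}\Big\{\sum_i\varepsilon_i^2\xi(X_i)+O_p(1)\Big\}.$$

The summands are iid and centered. If $c_1=\lim x^rP(|\varepsilon_1|>x)$, dominated convergence gives

$$x^{r/2}P\{\pm\varepsilon_1^2\xi(X_1)>x\}\to c_1E\xi_\pm^{r/2}.$$

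Since $1<r/2<2$, sums of such variables divided by $n^{2/r}$ converge to the stated stable law (Feller 1971, Section XVII.5). ∎

**Lemma 6** *Under Conditions (A) and (C), uniformly over $m_D\in\mathcal G(L)$,*

$$\alpha+\sum_{d<D}m_d-\tilde m=c_n+\delta,$$

*where the constant $c_n$ is $O_p(1)$ and $\|\delta\|_\infty=O_p(N^{-3/10})=o_p(n^{-1/4})$.*

**Proof.** All sums are over the pilot sample. Write $g\in\mathcal V$ as $Eg+\sum_dg_d$ with centered components. By (A.2) and the equivalence of norms for linear functions on an interval,

$$|Eg|+\sum_d\|g_d\|_\infty\le C\sqrt k\,\|g\|_2.\tag{A.15}$$

So the vector $\phi$ of orthonormal basis functions of $\mathcal V$ satisfies $\|\phi\|^2\le Ck$. Consider any set of at least $N/2$ indices chosen from the errors alone. The empirical Gram matrix of $\phi$ over that set differs from $\mathbf I$ by $O_p(k/\sqrt N)=o_p(1)$ in Frobenius norm.

Let $m^\circ\in\mathcal V$ be obtained from the regression function by linear interpolation of each component. Its errors $r_i$ at the sample points are $O(k^{-2})$. Let $\theta$ solve $\sum\psi(\varepsilon_i-\theta)=0$. The empirical laws of the errors are tight in probability, so $\theta=O_p(1)$. The pilot fit is $m^\circ+\theta+\hat g$, where $\hat g$ minimizes the convex function

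$$\mathcal L(g)=N^{-1}\sum\ell\{\varepsilon_i-\theta+r_i-g(\mathbf X_i)\}.$$

Given the errors, the vector $N^{-1}\sum\psi(\varepsilon_i-\theta)\phi(\mathbf X_i)$ has mean zero and mean squared norm $O(k/N)$. The derivative of $\mathcal L$ at zero therefore has norm $O_p(\sqrt{k/N}+k^{-2})=O_p(N^{-2/5})$.

Fix $\epsilon>0$. Choose $M$ so that, with probability at least $1-\epsilon$, at least half of the indices satisfy $|\varepsilon_i-\theta|\le M$. Use the positive lower bound of $\psi'$ on $[-M-2,M+2]$ for these indices, and convexity for the others. With probability at least $1-\epsilon-o(1)$,

$$\mathcal L(g)-\mathcal L(0)\ge c_M\|g\|_2^2-O_p(N^{-2/5})\|g\|_2\qquad\text{whenever }\|g\|_\infty\le1.$$

By (A.15), this applies for large $N$ on every sphere $\|g\|_2=CN^{-2/5}$. Convexity gives $\|\hat g\|_2=O_p(N^{-2/5})$.

By (A.15) again, the fit is uniformly within $O_p(N^{-3/10})$ of $\theta+\alpha+\sum_dm_d$. Its $D$th component is within the same distance of $m_D$ plus a constant. That constant is $O_p(1)$ by the normalization in step 2 of Section 4.1. Subtracting proves the lemma. ∎

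**Proof of Theorems 4.1 and 4.2.** Let $g=m_D$ run through an arbitrary sequence in $\mathcal G(L)$, and put $\omega_n=h^{-1/2}+n\|g\|_2^2$. Condition on the pilot sample and on all the errors, and define

$$\Psi(t)=\frac1n\sum_{j\le n}\psi(\varepsilon_j+c_n+t),\qquad e_i=\psi(\varepsilon_i+c_n)-\Psi(0),\qquad s^2=\frac1n\sum_ie_i^2.$$

The marginal error law gives positive mass to two disjoint compact intervals. By the ergodic theorem and $c_n=O_p(1)$, both $s^2$ and $\min_{|t|\le L}\Psi'(t)$ are bounded away from zero in probability. It therefore suffices to treat deterministic sequences in which both are at least some $c>0$ and $\|\delta\|_\infty=o(n^{-1/4})$. As before, permute the first $n$ errors at random.

**(i) Decomposition.** Put $g_i=g(X_i)$, $\delta_i=\delta(\mathbf X_i)$ and $t_i=g_i+\delta_i$. Then $Y_i-\tilde m(\mathbf X_i)=\varepsilon_i+c_n+t_i$. Up to a constant vector,

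$$\hat a\tilde{\mathbf Y}=\mathbf e+\mathbf q+\hat a\mathbf m+\mathbf v+\mathbf w,$$

where

$$q_i=\Psi(g_i)-\Psi(0),\qquad v_i=\psi(\varepsilon_i+c_n+t_i)-\Psi(t_i)-e_i,\qquad w_i=\Psi(t_i)-\Psi(g_i)-\hat a\delta_i.$$

The statistic is invariant under changes of location and scale. So we compute $\mathrm{RSS}_0$ and $\mathrm{RSS}_1$ from this vector.

Let $\tau=\|g\|_\infty+\|\delta\|_\infty$. The Lipschitz bound on $g$ implies $\|g\|_\infty\le C\|g\|_2^{2/3}$. Hence

$$h^{-1}\|g\|_\infty\le C(nh^2)^{-1/3}(h^{-1/2})^{2/3}(n\|g\|_2^2)^{1/3}=o(\omega_n).$$

Also $\|\delta\|_\infty=o(h^{1/2})$. So $\tau$ is bounded and $\tau=o(h\omega_n)$.

Next, $0<\hat a\le1$ and $|\hat a-\Psi'(0)|\le Cn^{-1}\sum|t_i|$. The mean value theorem gives $\|\mathbf w\|\le C\|\delta\|_\infty(\|\mathbf g\|+\sqrt n\,\|\delta\|_\infty)$. Therefore

$$\|\mathbf q\|=O_p(\omega_n^{1/2}),\qquad \|\mathbf w\|=o_p(1+n^{-1/4}\omega_n^{1/2}),\qquad \|\mathbf R_j\mathbf m\|=o_p(\omega_n^{1/2}).\tag{A.16}$$

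**(ii) The numerator.** Expand the quadratic form in $\mathbf A$. Apart from $\mathbf e^T\mathbf A\mathbf e$ and $\mathbf q^T\mathbf A\mathbf q$, there are four kinds of terms.

- Terms involving only $\mathbf q$, $\hat a\mathbf m$ and $\mathbf w$ are $o_p(\omega_n)$ by (A.16).
- The vectors $\mathbf q$ and $\mathbf m$ do not depend on $\pi$. By Lemma 4(a), $\mathbf q^T\mathbf A(\mathbf e+\mathbf v)$ and $\mathbf m^T\mathbf A(\mathbf e+\mathbf v)$ are $O_p(\omega_n^{1/2})$.
- By Lemmas 2 and 4(a), $E_\pi\|\mathbf A(\mathbf e+\mathbf v)\|^2\le C\|\mathbf A\|_F^2\le C/h$. With (A.16) and $h^{-1/2}n^{-1/4}\le\omega_n^{1/2}$, this gives $\mathbf w^T\mathbf A(\mathbf e+\mathbf v)=o_p(\omega_n)$.
- Let $\mathbf A_+=(\mathbf A^2)^{1/2}$. The array that generates $\mathbf v$ has zero row sums and entries bounded by $2\tau$. So $E_\pi\mathbf v^T\mathbf A_+\mathbf v\le C\tau^2/h$, and likewise $E_\pi\mathbf e^T\mathbf A_+\mathbf e\le C/h$. The Cauchy–Schwarz inequality gives $\mathbf v^T\mathbf A(2\mathbf e+\mathbf v)=O_p(\tau/h)=o_p(\omega_n)$.

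The sample kurtosis of $\mathbf e$ is bounded, and $\zeta_n=o(\sigma_n)$. Applying (A.11) to $\mathbf e$, we obtain

$$\mathrm{RSS}_0-\mathrm{RSS}_1=2s^2(\mu_n+\sigma_nQ_n)+\mathbf q^T\mathbf A\mathbf q+o_p(\omega_n),\tag{A.17}$$

where $Q_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ by Lemma 5.

**(iii) The denominator.** The entries of $\mathbf q$, $\mathbf v$ and $\mathbf w$ are $O(\tau)$. Also $\|\mathbf R_1\mathbf m\|\le C\sqrt n\,b_n$, and $b_n=o(h^{1/2})$ by Condition (C). By (A.12),

$$\mathrm{RSS}_1=ns^2\{1+O_p(h\zeta_n+\tau+b_n)\}=ns^2\{1+o_p(h\omega_n)\}.\tag{A.18}$$

**(iv) Conclusion.** Under $H_0$ we have $\mathbf q=0$ and $\omega_n=h^{-1/2}$. Since $nh^2\to\infty$, (A.17) and (A.18) give $\tilde\lambda_n=\mu_n+\sigma_n\{Q_n+o_p(1)\}$. This proves Theorem 4.1.

Now let $\|g\|_2\ge M_n\rho_n$. Then $\omega_n\sim n\|g\|_2^2$, and both $h^{-1/2}$ and $nh^{2(p+1)}$ are $o(\omega_n)$. Chebyshev's inequality gives $\|(\mathbf I-\mathbf J)\mathbf g\|^2\ge n\|g\|_2^2/2$ with probability tending to one. Since $|q_i-q_j|\ge c|g_i-g_j|$, it follows that $\|(\mathbf I-\mathbf J)\mathbf q\|^2\ge c\,\omega_n$.

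The function $\Psi\circ g$ has uniformly bounded derivatives up to order $p+1$. By Lemma 1, $\|(\mathbf I-\mathbf S)\mathbf q\|^2=o_p(\omega_n)$. By Lemma 2(a), with probability tending to one,

$$\mathbf q^T\mathbf A\mathbf q=\|\mathbf R_0\mathbf q\|^2-\|\mathbf R_1\mathbf q\|^2\ge c\,\omega_n.$$

The test rejects when $\mathrm{RSS}_0-\mathrm{RSS}_1$ exceeds

$$\mathrm{RSS}_1\big[\exp\{2(\mu_n+t\sigma_n)/n\}-1\big]=2s^2\mu_n+o_p(\omega_n),$$

where we used (A.18). By (A.17), this happens with probability tending to one. The sequence of alternatives was arbitrary, so the convergence is uniform. This proves Theorem 4.2. ∎
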